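# Least Squares Beyond Bias: Variance and Admissibility under Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over a convex class can be minimax suboptimal. Under fixed design it still has two universal guarantees: its variance is at most a constant times the minimax risk (Kur, Putterman and Rakhlin, 2023), and no estimator beats it by a large factor at every target (Chatterjee, 2014). The known random-design versions need additional hypotheses, such as an approximate isometry between empirical and population norms. We show that both guarantees are false without such hypotheses, and we determine by how much. For uniformly bounded convex classes of dimension $d$ and $n$ samples, the worst-case loss in each guarantee is $\Theta(\min\{n,\sqrt d\})$. Under a small-ball condition it is $\Theta(\min\{n,1+d/n\})$. The lower bounds hold for every tie-breaking rule. In the extreme case, least squares has constant variance at every target while the sample mean has risk $O(1/n)$. For Gaussian linear designs, the variance guarantee holds in every dimension outside the event of interpolation. The same statement fails for independent Rademacher covariates.

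## 1 Introduction

Let $Y_i=f^\star(X_i)+\xi_i$ for $i\le n$, where the $X_i$ are i.i.d. with law $P$, the $\xi_i$ are independent standard Gaussians, and $f^\star$ lies in a known convex class $F$. A least squares estimator (LSE) is any measurable choice
$$
\hat f\in\arg\min_{f\in F}L(f),\qquad L(f)=\sum_{i=1}^n(Y_i-f(X_i))^2 .
$$
Write $\|\cdot\|$ for the $L_2(P)$ norm. The risk of an estimator $\tilde f$, the minimax risk, and the variance of the LSE are
$$
R(\tilde f,f^\star)=\mathbb E\|\tilde f-f^\star\|^2,\qquad
M(F)=\inf_{\tilde f}\sup_{f^\star\in F}R(\tilde f,f^\star),\qquad
V(f^\star)=\mathbb E\|\hat f-\mathbb E\hat f\|^2 .
$$

The risk of the LSE can be much larger than $M(F)$ (Birgé and Massart, 1993). Under fixed design, two theorems limit how this can happen. Kur, Putterman and Rakhlin (2023) proved that
$$
\sup_{f^\star\in F}V(f^\star)\le C\,M(F), \tag{1}
$$
so any suboptimality is caused by bias. Chatterjee (2014) proved admissibility up to a constant:
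$$
\text{for every }\tilde f\text{ there is }f^\star\in F\text{ with }R(\hat f,f^\star)\le C\,R(\tilde f,f^\star). \tag{2}
$$
Kur, Putterman and Rakhlin extended (1), and a weak form of (2), to random design under further assumptions. Their results leave open whether convexity and uniform boundedness alone are enough.

**Our answer.** They are not. Both (1) and (2) can fail by a factor of order $n$, the largest possible. We find the exact order of the failure for every sample size and dimension, with and without a small-ball condition.

**Least squares can discard almost all of its data.** Suppose that $F$ is a thin neighborhood of a segment. Estimation is then essentially a one-parameter problem. However, perturbations of tiny population norm may fit almost every observation equally well at every position along the segment. The few remaining observations decide the position, and their noise is not averaged out.

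**Main contributions.**

- *A counterexample at every target.* On an explicit polytope, every LSE has variance at least $1/480$ everywhere, while the sample mean has risk at most $10/n$ (Theorem 1). A single fixed class gives arbitrarily slow decay of the variance (Corollary 2).
- *The sharp general law.* The best constants in (1) and (2) are both of order $\min\{n,\sqrt d\}$ (Theorem 3).
- *The sharp small-ball law.* Under a small-ball condition both are of order $\min\{n,1+d/n\}$ (Theorem 4). In particular, Chatterjee's theorem holds in its original form when $d=O(n)$.
- *A Gaussian boundary.* For Gaussian linear designs, (1) holds in every dimension on the event that the LSE does not interpolate. For Rademacher designs it does not (Theorem 5).

**Relation to the earlier random-design bounds.** The bounds of Kur, Putterman and Rakhlin contain *isometry remainders*, which are additive errors in a uniform comparison of empirical and population distances. They give (1) when these remainders and an entropy fixed point are of minimax order. Theorem 1 shows that an additional term is unavoidable. Theorems 3 and 4 give its sharp worst-case size relative to the minimax risk.

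**Scope.** The model is well specified and the noise is standard Gaussian. The benchmark $M(F)$ is computed for the given design law. Complete proofs are in the appendices.

## 2 Problem setup and proof ideas

A *model of dimension at most $d$* consists of a law $P$ and a compact convex subset $F$ of a linear space $H$ of bounded measurable functions, with $\dim H\le d$. We require that $|f|\le1$ for all $f\in F$ and that $F$ has positive $L_2(P)$ diameter. Define
$$
\mathsf V(n,d)=\sup\ \sup_{f^\star\in F}\frac{V(f^\star)}{M(F)},\qquad
\mathsf A(n,d)=\sup\ \sup_{\tilde f}\inf_{f^\star\in F}\frac{R(\hat f,f^\star)}{R(\tilde f,f^\star)} .
$$
The outer suprema run over all such models and all LSEs. A ratio with zero denominator is infinite. We write $\mathsf V_b$ and $\mathsf A_b$ when the models must also satisfy
$$
\mathbb E|h(X)|\ge b\|h\|\qquad(h\in F-F). \tag{3}
$$
The small-ball condition $P\{|h|\ge\alpha\|h\|\}\ge\beta$ implies (3) with $b=\alpha\beta$. Conversely, (3) implies a small-ball condition by the Paley–Zygmund inequality.

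We write $F(g,u)=\{f\in F:\|f-g\|\le u\}$ and use $|\cdot|$ for the Euclidean norm. The constants $c,C$ are absolute unless stated otherwise.

**One rigid point.** In the bounded counterexamples, every function is close to a multiple $a\psi$ of one anchor function. A point of mass $1/n$ reads $a$ directly. At all other observed points, the class can take arbitrary values in $[-1,1]$, whatever $a$ is.

**From a small probability to a large one.** A small minimax risk forces small covering numbers, so $\hat f$ falls in some small ball with probability that is not too small. The increase in loss caused by restricting to this ball is concentrated. A one-sided comparison of norms then places $\hat f$ near the ball with high probability. Only the last step involves $d$.

**From variance to admissibility.** At some target the LSE is exactly unbiased. We bound its risk on a whole neighborhood of that target by the minimax risk of the same neighborhood.

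## 3 A counterexample at every target

**Theorem 1 (Explicit counterexample).** For all integers $32\le k\le n$ there are a model of dimension $k^2+1$, with $F$ a polytope, and an estimator $\tilde f$ such that, for every LSE and every $f^\star\in F$,
$$
V(f^\star)\ge\frac{k}{480\,n},\qquad R(\tilde f,f^\star)\le\frac{10}{n}.
$$
For $k=n$, the estimator $\tilde f$ is the sample mean of the responses.

Let $m=k^2$. The domain is $\{*,0,1,\dots,m\}$, with
$$
P(0)=\frac1n,\qquad P(j)=\frac{k-1}{nm}\ \ (j\in[m]),\qquad P(*)=1-\frac kn,
$$
and the class is
$$
F=\Big\{f:\ f(*)=0,\ \ |f|\le1,\ \ \sum_{j=1}^m|f(j)-f(0)|\le4k\Big\}. \tag{4}
$$
Every $f\in F$ is within $\sqrt{8/n}$ of $f(0)\psi$, where $\psi$ is the indicator of $\{0,\dots,m\}$. About $k$ observations carry information on $f^\star(0)$. With constant probability, the LSE uses exactly one of them.

The dependence of the class on $n$ can be removed along a subsequence.

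**Corollary 2 (One fixed class).** For every sequence $\gamma_n\to0$ there are a law on a countable set and a convex class of functions bounded by one with the following property. For infinitely many $n$, one has $M(F)\le C\log n/n$, while every LSE has $V(f^\star)\ge\gamma_n$ at every $f^\star\in F$.

## 4 The square root of the dimension governs the worst case

**Theorem 3 (Sharp general law).** For all $n,d\ge1$,
$$
c\min\{n,\sqrt d\}\ \le\ \mathsf V(n,d),\ \mathsf A(n,d)\ \le\ C\min\{n,\sqrt d\}.
$$

The lower bound is Theorem 1 with $k\asymp\min\{n,\sqrt d\}$. It persists when $n$ is arbitrarily large compared with $d$, because the class may live on a set of small mass.

For the upper bound, approximate the class by a net of radius $\delta\asymp\sqrt{M(F)+1/n}$. The residuals lie in a $d$-dimensional ball of radius $\delta$. They change the relevant empirical sums by order $\delta\sqrt{nd}\le n\delta^2\sqrt d$, which is negligible at squared distances much larger than $\delta^2\sqrt d$. Appendix C gives the proof.

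## 5 A small-ball condition does not remove the gap

The class (4) contains functions supported on very rare points. Condition (3) excludes them. This repairs both guarantees when $d=O(n)$, and only then.

**Theorem 4 (Sharp small-ball law).** There is an absolute $b_0>0$ such that, for all $0<b\le b_0$ and $n,d\ge1$,
$$
c\min\{n,1+d/n\}\ \le\ \mathsf V_b(n,d),\ \mathsf A_b(n,d)\ \le\ C_b\min\{n,1+d/n\}.
$$
The upper bound holds for every $b\in(0,1]$, with $C_b$ depending only on $b$.

The lower bound takes its perturbations from one half of a Kashin splitting $\mathbb R^N=E\oplus E^\perp$. Norm equivalence on $E$ gives (3). By duality, norm equivalence on $E^\perp$ lets $E$ interpolate any $n$ bounded values while staying of size $O(\sqrt{n/N})$ elsewhere.

### 5.1 A dimension-free bound for Gaussian designs

Now let $F=\{\langle\theta,\cdot\rangle:\theta\in T\}$, where $T\subset\mathbb R^d$ is compact and convex with diameter at most $3$. These functions need not be bounded by one. Let $\mathcal N=\{\min_F L>0\}$ be the event that the class does not interpolate the data.

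**Theorem 5 (Gaussian and Rademacher designs).**

(i) If $X\sim N(0,I_d)$, then for every such $T$ and every $\theta^\star\in T$ there is a deterministic $\bar\theta\in T$ such that every LSE satisfies
$$
\mathbb E\big[|\hat\theta-\bar\theta|^2\,\mathbf 1_{\mathcal N}\big]\le C\,M(F).
$$

(ii) Let $n$ be large, $d=4^n+1$, and $X$ uniform on $\{-1,1\}^d$. There is such a set $T$, containing $0$, for which $M(F)\le3/n$ and, at $\theta^\star=0$, every LSE and every deterministic $\bar\theta$ satisfy
$$
\mathbb E\big[|\hat\theta-\bar\theta|^2\,\mathbf 1_{\mathcal N}\big]\ge c/\log n .
$$

The indicator in (i) is needed if arbitrary tie-breaking is allowed. Take $T=[-1,1]\times n^{-1/2}B_2^{d-1}$ and let $d\to\infty$. With probability tending to one, every value of the first coordinate extends to an interpolant.

## 6 Consequences and scope

In Theorem 1 the squared diameter of $F$ is at most $4k/n$. The variance is therefore a constant fraction of the risk at every target. Under random design, the suboptimality of least squares cannot in general be attributed to bias.

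Theorems 4 and 5(ii) show that norm equivalence, isotropy, sub-Gaussian tails and independent coordinates do not restore a dimension-free form of (1). Theorem 5(ii) uses exponential dimension, and we make no claim about independent coordinates in polynomial dimension.

## 7 Related work

**Suboptimality and admissibility.** Birgé and Massart (1993), Chatterjee (2014), and Kur, Gao, Guntuboyina and Sen (2024) give classes on which least squares has suboptimal worst-case risk. Kur and Rakhlin (2021) bound its error from below at each target. Those results concern total risk. The covering and pigeonhole route to (1), and the use of Brouwer's theorem to find an unbiased target, are due to Kur, Putterman and Rakhlin (2023). We localize both arguments in order to obtain (2).

**Small perturbations that control the sample.** Interpolation by components of small population norm is familiar from benign overfitting (Bartlett, Long, Lugosi and Tsigler, 2020). Fu, Xu, Zhang and Tao (2026) use narrow perturbations of one anchor to make restricted eigenvalues vanish. They also bound an empirical process by radius times the square root of dimension. Our constructions and Lemma 8 use these two devices. Small-ball conditions in regression go back to Mendelson (2015). The passage from norm equivalence to a null-space inequality is standard (Kashin and Temlyakov, 2007).

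**Gaussian comparison.** The two-sided use of Gordon's inequality for convex programs is due to Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Han (2023) obtains exact risk asymptotics for convex constraints by this method. Theorem 5(i) applies the comparison conditionally on one Gaussian direction, which gives a nonasymptotic bound down to the scale $1/n$.

## 8 Conclusion

The variance and admissibility guarantees for convex least squares do not pass unconditionally from fixed to random design. They lose a factor $\min\{n,\sqrt d\}$ in general and $\min\{n,1+d/n\}$ under a small-ball condition, and both factors are sharp. It remains to identify the non-Gaussian designs for which the bound of Theorem 5(i) holds.

## References

- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
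- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- S. Fu, H. Xu, Q. Zhang and D. Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504, 2026.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. *Ann. Statist.*, 2023.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- B. Kashin and V. Temlyakov. A remark on compressed sensing. *Math. Notes*, 2007.
- G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 2024.
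- G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.
- G. Kur and A. Rakhlin. On the minimal error of empirical risk minimization. *COLT*, 2021.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv preprint, 2013.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A Auxiliary facts

We use Fano's inequality, Bernstein's inequality, tensorization of entropy, Herbst's argument, and the Gaussian Poincaré, log-Sobolev and concentration inequalities (Boucheron, Lugosi and Massart, 2013). We also use the following three results.

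*Talagrand's inequality* (ibid., Chapter 12). Let $Z=\sup_q\sum_{i\le n}q(X_i)$ over a separable class of centered functions with $|q|\le8$ and variance at most $\sigma^2$. With probability at least $1-e^{-s}$, one has $Z\le2\mathbb EZ+C(\sigma\sqrt{ns}+s)$.

*Kashin's splitting* (Kashin, 1977). There is $c_K\in(0,1]$ such that, for every even $N$, some $E\subset\mathbb R^N$ of dimension $N/2$ satisfies $\|z\|_1\ge c_K\sqrt N|z|$ for all $z\in E\cup E^\perp$.

*Gordon's inequality* (Gordon, 1985). Let $U,U'$ be continuous centered Gaussian processes on a compact product set. Suppose $\mathbb EU_{ij}U_{i'j'}\ge\mathbb EU'_{ij}U'_{i'j'}$ for all indices, with equality when $i=i'$. Then, for every continuous deterministic $p$,
$$
\mathbb E\min_i\max_j(U_{ij}+p_{ij})\ge\mathbb E\min_i\max_j(U'_{ij}+p_{ij}).
$$

The Kullback–Leibler divergence between the data laws at $f$ and $f'$ is $n\|f-f'\|^2/2$. Two targets at distance at most $n^{-1/2}$ thus have total variation distance at most $1/2$. The two-point bound gives, for compact convex $G$,
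$$
M(G)\ge\tfrac1{16}\min\{\operatorname{diam}(G)^2,1/n\}. \tag{5}
$$

If $\phi_1,\dots,\phi_D$ is an orthonormal basis of $U\subset L_2(P)$, the *projection estimator* is $\tilde f=\sum_l\phi_l\,n^{-1}\sum_iY_i\phi_l(X_i)$. For $|f^\star|\le1$ we have $\mathbb E[Y^2\mid X]\le2$, so
$$
R(\tilde f,f^\star)\le\operatorname{dist}(f^\star,U)^2+2D/n. \tag{6}
$$

The next lemma is the usual local-entropy argument (Yang and Barron, 1999). It does not need boundedness.

**Lemma 6 (Covering).** Let $G$ be compact and convex, and contained in a ball of radius $r$ centered in $G$. If $\delta\le r$ and $\delta^2\ge16M(G)+1/n$, then $G$ is covered by at most $e^{6n\delta r}$ balls of radius $\delta$ centered in $G$.

*Proof.* Take $N$ points of $G$, more than $\delta$ apart and within $2\delta$ of some $g\in G$. An estimator with risk at most $\delta^2/8$ on $G$ identifies each of them with probability at least $1/2$. Their divergences from $g$ are at most $2n\delta^2$. Fano's inequality gives $\log N\le4n\delta^2+2\log2\le6n\delta^2$.

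Shrinking toward $g$ gives the same bound for points more than $s$ apart within $2s$ of $g$, for every $s\ge\delta$. So each halving of the radius multiplies the number of balls by at most $e^{6n\delta^2}$. There are $\lceil\log_2(r/\delta)\rceil\le r/\delta$ halvings. ∎

## Appendix B The bounded counterexamples

### B.1 Proof of Theorem 1

For $f$ in the class (4),
$$
\|f-f(0)\psi\|^2\le\frac{k}{nm}\cdot2\cdot4k=\frac8n,\qquad\|\psi\|^2=\frac kn .
$$
By (6), the projection estimator onto the span of $\psi$ has risk at most $10/n$. For $k=n$ it is the sample mean.

With probability at least $1/e$, exactly one observation has $X_i=0$. Given this, the number of observations in $[m]$ has mean $k-1$, so it is at most $2k$ with probability at least $1/2$.

On this event, choose any $a\in[-1,1]$ and any values in $[-1,1]$ at the observed points of $[m]$. Assigning $a$ to $0$ and to the rest of $[m]$ gives a member of $F$. The minimization therefore decouples over observed points, and every LSE has $\hat f(0)$ equal to $Y_i$ clipped to $[-1,1]$.

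It follows that each of the events $\hat f(0)=1$ and $\hat f(0)=-1$ has probability at least $\mathbb P\{\xi\ge2\}/(2e)\ge1/240$. The two corresponding faces of $F$ are at distance at least $2\sqrt{k/n}-2\sqrt{8/n}\ge\sqrt{k/n}$. The squared distances from $\mathbb E\hat f$ to these faces sum to at least $k/(2n)$. Hence $V(f^\star)\ge k/(480n)$. ∎

### B.2 Proof of Corollary 2

Use disjoint blocks indexed by $j\ge1$. Block $j$ is the model of Theorem 1 with sample size $n_j$ and $k_j=2^{-j}n_j$, with the point $*$ removed. It has mass $2^{-j}$. Let $F$ be the product of the block classes. Choose $n_j\ge2n_{j-1}$ so large that $k_j\ge32$ is an integer, $\gamma_{n_j}\le2^{-j}/480$, and the earlier blocks contain at most $\log n_j$ points.

Least squares decouples over blocks. At $n=n_j$, the preceding proof applied to block $j$ gives $V(f^\star)\ge2^{-j}/480$.

Let $U$ be spanned by all functions on the earlier blocks and by the indicators of the blocks $j\le i\le\log_2n_j$. Then $\dim U\le C\log n_j$ and $\operatorname{dist}(f^\star,U)^2\le\sum_{i\ge j}8/n_i+2/n_j\le18/n_j$. Now apply (6). ∎

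### B.3 Lower bounds in Theorems 3 and 4

The class of constants in $[-1,1]$ satisfies (3) with $b=1$, and has $V(0)\ge c/n$ and $M\le1/n$. Taking $\tilde f=\hat f$ shows that $\mathsf A_b\ge1$. So all four quantities are at least $c$. If $\min\{n,\sqrt d\}\ge64$, Theorem 1 with $k=\min\{n,\lfloor\sqrt{d-1}\rfloor\}$ completes the lower bound in Theorem 3.

For Theorem 4 we may assume $n\ge2$ and $d\ge Cn$. Let $N=2(d-1)$ and $\varepsilon=2c_K^{-1}\sqrt{n/N}\le1/3$. Give mass $1/n$ to a point $0$ and spread the remaining mass uniformly on $[N]$.

Take a Kashin subspace $E\subset\mathbb R^N$, and extend its elements by $v(0)=0$. Let $\psi$ be an extreme point of $E^\perp\cap[-1,1]^N$, extended by $\psi(0)=1$. At least $N/2$ of its coordinates equal $\pm1$. Thus $\|\psi\|^2\ge1/2$, and $\psi\perp E$ in $L_2(P)$. Define the $d$-dimensional class
$$
F=\{a\psi+v:\ |a|\le\tfrac12,\ v\in E,\ \|v\|\le2\varepsilon,\ |a\psi+v|\le1\}.
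$$

*Norm equivalence.* Let $h=a\psi+v$, and take $\ell_1$ norms over $[N]$. Pairing with $\psi$ gives $\|h\|_1\ge|a|N/2$. Hence $\|v\|_1\le3\|h\|_1$, and
$$
\|h\|\le|a|+\frac{\|v\|_1}{c_KN}\le\Big(2+\frac3{c_K}\Big)\frac{\|h\|_1}N\le\Big(4+\frac6{c_K}\Big)\mathbb E|h(X)| .
$$
This is (3) with an absolute constant $b_0$.

*Interpolation.* Let $S\subset[N]$ with $|S|\le n$. For $z\in E^\perp$ we have $\|z_S\|_1\le\sqrt n|z|\le\frac\varepsilon2\|z\|_1$, so $\|z_S\|_1\le\varepsilon\|z_{S^c}\|_1$.

Given $y\in[-\frac32,\frac32]^S$, the functional $z_{S^c}\mapsto-\langle y,z_S\rangle$ is therefore well defined, with norm at most $\frac32\varepsilon$ on a subspace of $\ell_1(S^c)$. By Hahn–Banach it is represented by some $y'$ with $\|y'\|_\infty\le\frac32\varepsilon\le\frac12$. The vector $v=(y,y')$ lies in $E$, and $\|v\|^2\le\frac94(n/N+\varepsilon^2)\le4\varepsilon^2$.

Consequently, for every $|a|\le1/2$, the class contains a function with $f(0)=a$ and any prescribed values in $[-1,1]$ on $S$.

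*Conclusion.* If exactly one observation has $X_i=0$, every LSE has $\hat f(0)$ equal to $Y_i$ clipped to $[-\frac12,\frac12]$. Each endpoint has probability at least $\mathbb P\{\xi\ge1\}/e$. Hence $V(f^\star)\ge\|\psi\|^2\operatorname{Var}\hat f(0)\ge c$ at every target. By (6), the projection estimator onto the span of $\psi$ has risk at most $4\varepsilon^2+2/n\le C(n/d+1/n)$ at every target. ∎

## Appendix C Upper bounds in Theorems 3 and 4

We treat both theorems together. For Theorem 3, put $\kappa=\sqrt d$ and read $b$ as $1$ in the formulas; condition (3) is not assumed. For Theorem 4, put $\kappa=1+d/n$. Fix $\eta\in(0,1/8)$ sufficiently small in terms of $b$.

### C.1 Concentration of the loss gap

**Lemma 7 (Loss gap).** Let $A\subset B\subset F$ be nonempty, compact and convex, and let $\Delta=\min_AL-\min_BL$. For every $f^\star\in F$ and $t\ge1$,
$$
\mathbb P\{\Delta=0\}\ge e^{-t}\quad\Longrightarrow\quad\mathbb P\{\Delta>C_0t\}\le e^{-t},
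$$
where $C_0$ is absolute.

*Proof.* Let $p_A,p_B\in[-1,1]^n$ be the fitted vectors, that is, the Euclidean projections of $Y$ onto the traces of $A$ and $B$ on the sample. By convexity,
$$
\Delta\ge|p_A-p_B|^2,\qquad\nabla_\xi\Delta=2(p_B-p_A). \tag{7}
$$
So $\Psi=\sqrt{\Delta+t}$ satisfies $|\nabla_\xi\Psi|\le1$ and $|\partial_{\xi_i}\Psi|\le2/\sqrt t$. Fix $|\lambda|\le\sqrt t$ and all observations except the $i$th. Regard $\chi=e^{\lambda\Psi/2}$ as a function of $(x,\xi)=(X_i,\xi_i)$.

Let $\Delta^-$ be the gap without observation $i$, and let $f_A,f_B$ be corresponding minimizers. If $Y_i=f_B(x)$, the minimum over $B$ is unchanged, so $\Delta\ge\Delta^-$. If $Y_i=f_A(x)$, then likewise $\Delta\le\Delta^-$. By continuity, for every $x$ there is $\xi_x\in[-2,2]$ at which $\Delta=\Delta^-$. Thus $\chi(x,\xi_x)=\chi_0$, where $\chi_0$ does not depend on $x$.

Put $D(x)^2=\mathbb E_\xi(\partial_\xi\chi)^2$. The Poincaré inequality gives $\operatorname{Var}_\xi\chi\le D(x)^2$. Cauchy–Schwarz shows that $\chi(x,\cdot)$ oscillates by at most $CD(x)$ on $[-2,2]$. Together these imply
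$$
\mathbb E_\xi(\chi-\chi_0)^2\le CD(x)^2 .
$$

Let $\beta(x)=(\mathbb E_\xi\chi^2)^{1/2}$. The last display gives $|\beta-\chi_0|\le CD$. Since $\lambda\Psi$ is $2$-Lipschitz in $\xi$, we also have $\beta\le C\chi_0$. Therefore
$$
\operatorname{Ent}_X(\beta^2)\le\mathbb E\Big[\beta^2\log\frac{\beta^2}{\chi_0^2}-\beta^2+\chi_0^2\Big]\le\mathbb E\frac{(\beta^2-\chi_0^2)^2}{\chi_0^2}\le C\,\mathbb ED^2 .
$$
The Gaussian log-Sobolev inequality now yields
$$
\operatorname{Ent}_{X,\xi}(\chi^2)=\mathbb E_X\operatorname{Ent}_\xi(\chi^2)+\operatorname{Ent}_X(\beta^2)\le C\,\mathbb ED^2 .
$$

Tensorizing over $i$ and using $|\nabla_\xi\Psi|\le1$ gives $\operatorname{Ent}(e^{\lambda\Psi})\le C_1\lambda^2\mathbb Ee^{\lambda\Psi}$. By Herbst's argument, $\log\mathbb Ee^{\lambda(\Psi-\mathbb E\Psi)}\le C_1\lambda^2$ for $|\lambda|\le\sqrt t$.

Taking $\lambda=\pm\sqrt t$, each one-sided deviation of size $(C_1+2)\sqrt t$ has probability at most $e^{-2t}$. Since $\mathbb P\{\Psi=\sqrt t\}\ge e^{-t}$, we get $\mathbb E\Psi\le(C_1+3)\sqrt t$. The upper deviation bound finishes the proof. ∎

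### C.2 Amplification

**Lemma 8 (Amplification).** Let $f^\star,g\in F$ and $u>0$. Suppose that
$$
16M(F(g,u))+\frac1n\le\frac{\eta^2u^2}{\kappa},\qquad
\mathbb P\{\|\hat f-g\|\le u/2\}\ge e^{-\eta nu^2}.
$$
Then $\mathbb P\{\|\hat f-g\|>u\}\le3e^{-\eta nu^2}$.

*Proof.* We may assume $u<2$. Put $B=F(g,u)$, $A=F(g,u/2)$, $\delta=\eta u/\sqrt\kappa$ and $t=\eta nu^2\ge1$. We first show that, with probability at least $1-2e^{-t}$,
$$
\sum_ih(X_i)^2\ge cb^2nu^2\quad\text{for all }h\in B-B\text{ with }\|h\|\ge u/2. \tag{8}
$$

By Lemma 6, $B$ has a $\delta$-net of size at most $e^{6t}$. Every $h$ in (8) is therefore within $2\delta$ of one of at most $e^{12t}$ functions $h_0\in B-B$ with $u/4\le\|h_0\|\le2u$. Fix such an $h_0$ and set
$$
w=h_0\ \text{ for Theorem 3},\qquad w=u\operatorname{sign}(h_0)\ \text{ for Theorem 4}.
$$
In both cases $|w|\le2$, $\|w\|\le2u$ and $\mathbb E[wh_0]\ge bu^2/16$. Moreover,
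$$
\|w\|_\infty\,\delta\sqrt{nd}\le2\eta nu^2 . \tag{9}
$$
For Theorem 3, this holds because $n\delta^2\ge1$ gives $\delta\sqrt{nd}\le n\delta^2\sqrt d=\eta^2nu^2$. For Theorem 4, it holds because $\|w\|_\infty\le u$ and $\delta\le\eta u\sqrt{n/d}$.

Consider all $h\in H$ with $|h|\le2$ and $\|h-h_0\|\le2\delta$. Each satisfies $\mathbb E[wh]\ge bu^2/16-4u\delta\ge bu^2/32$. Let
$$
Z=\sup_h\sum_i\big(\mathbb E[wh]-w(X_i)h(X_i)\big).
$$
Expanding $h-h_0$ in an orthonormal basis gives $\mathbb EZ\le2\delta\|w\|_\infty\sqrt{nd}$. Also $|wh|\le4$ and $\|wh\|\le4u$.

By (9) and Talagrand's inequality with $s=13t$, we have $Z\le C\sqrt\eta\,nu^2\le bnu^2/64$ outside an event of probability $e^{-13t}$. By Bernstein's inequality, $\sum_iw(X_i)^2\le9nu^2$ outside another such event. Cauchy–Schwarz then gives
$$
\sum_ih(X_i)^2\ge\frac{(bnu^2/64)^2}{9nu^2}.
$$
A union bound over $h_0$ proves (8).

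If $\hat f\in A$, then the gap $\Delta$ of Lemma 7 is zero. So $\Delta\le C_0\eta nu^2$ with probability at least $1-e^{-t}$.

Suppose now that $\|\hat f-g\|>u$. On the segment from a minimizer of $L$ over $B$ to $\hat f$, the loss is at most $\min_BL$. Hence some minimizer over $B$ lies at distance exactly $u$ from $g$, and so at distance at least $u/2$ from $A$. By (7) and (8), $\Delta\ge cb^2nu^2$. This contradicts $\Delta\le C_0\eta nu^2$ when $\eta$ is small. ∎

### C.3 Variance and admissibility

Constants in this subsection may depend on $b$. The risk of the LSE is at most $\operatorname{diam}(F)^2\le4$. By (5), both ratios are at most $Cn$, and they are at most $C$ if $\operatorname{diam}(F)\le n^{-1/2}$. Assume that the diameter is larger. It remains to prove the bound $C\kappa$.

Put $\zeta=\eta/112$. For $f_0\in F$, let $r=r(f_0)$ be the infimum of the $r'>0$ such that
$$
16M(F(f_0,s))+1/n\le\zeta^2s^2/\kappa\qquad\text{for all }s\ge r'. \tag{10}
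$$
Then $r\ge1/(\zeta\sqrt n)$. By monotonicity of $M$, we also have $\zeta^2r^2/\kappa\le16M(F(f_0,r))+1/n$. The set $F(f_0,r)$ contains a segment of length $1/(2\sqrt n)$, so (5) gives
$$
r^2\le C\kappa\,M(F(f_0,r)). \tag{11}
$$

*Variance.* Fix $f^\star$, and let $f_0=\mathbb E\hat f$ and $s=2\sqrt{V(f^\star)}$. We claim that $s\le r(f_0)$.

Suppose that $s>r$. Chebyshev's inequality gives $\mathbb P\{\hat f\in F(f_0,s)\}\ge3/4$. By (10) and Lemma 6 with $\delta=\zeta s$, some $g\in F(f_0,s)$ satisfies
$$
\mathbb P\{\|\hat f-g\|\le\zeta s\}\ge\tfrac34e^{-6\zeta ns^2}\ge e^{-7\zeta ns^2}.
$$
For every $u\ge s/4$ we have $F(g,u)\subset F(f_0,5u)$, $\zeta s\le u/2$ and $7\zeta s^2\le\eta u^2$. So Lemma 8 applies at all these $u$. Integrating its tail bound gives
$$
\frac{s^2}4=V(f^\star)\le\mathbb E\|\hat f-g\|^2\le\frac{s^2}{16}+\frac3{\eta n}.
$$
Thus $s^2\le16/(\eta n)<r^2$, a contradiction. The claim and (11) give $V(f^\star)\le C\kappa M(F)$.

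*Admissibility.* The map $f^\star\mapsto\mathbb E_{f^\star}\hat f$ sends $F$ into itself. It is continuous because the data law is continuous in total variation. Let $f_0$ be a fixed point, given by Brouwer's theorem, and let $r=r(f_0)$. The claim above shows that $\mathbb P_{f_0}\{\hat f\in F(f_0,r)\}\ge3/4$.

For $f\in F(f_0,r)$, let $q$ be the probability of the same event under $f$. The data-processing inequality gives
$$
\tfrac34\log(1/q)-\log2\le nr^2/2,
$$
so $q\ge e^{-2nr^2}$. Lemma 8 therefore applies with target $f$, center $f_0$ and every $u\ge r\sqrt{2/\eta}$. Integrating and using (11),
$$
R(\hat f,f)\le Cr^2\le C\kappa\,M(F(f_0,r))\qquad\text{for all }f\in F(f_0,r).
$$
Every estimator has risk at least $M(F(f_0,r))/2$ at some point of this set. This proves the admissibility bound. ∎

## Appendix D Gaussian and Rademacher designs

### D.1 Proof of Theorem 5(i)

Put $\delta^2=16M(F)+1/n$. The left side of (i) is at most $\operatorname{diam}(T)^2$, so by (5) it suffices to bound it by $C\delta^2$.

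Let $W=\{(1,\theta^\star-\theta):\theta\in T\}$, and let $G$ be the standard Gaussian matrix with rows $(\xi_i,X_i)$. The LSE corresponds to a minimizer $\hat w$ of $|Gw|$ over $W$.

*Step 1: an auxiliary problem.* For $h\sim N(0,I_{d+1})$, let $w(h)$ minimize
$$
q_h(w)=\sqrt n\,|w|+\langle h,w\rangle
$$
over $W$. On $W$ this function is $\mu\sqrt n$-strongly convex, with $\mu=10^{-3/2}$. Hence $w(h)$ is $C/\sqrt n$-Lipschitz in $h$. Put $w_0=\mathbb Ew(h)$ and $v^2=\mathbb E|w(h)-w_0|^2$.

If $2v\ge\delta$, then Chebyshev's inequality and Lemma 6 give a point $g$ with $\mathbb P\{|w(h)-g|\le\delta\}\ge\frac34e^{-12n\delta v}$. Gaussian concentration implies
$$
v^2\le\mathbb E|w(h)-g|^2\le C(\delta^2+\delta v).
$$
So $v\le C\delta$ in all cases.

Fix $K\delta\le u\le3$, where $K$ is a large absolute constant. Let $B$ and $S$ be the intersections of $W$ with the ball and the sphere of radius $u$ about $w_0$. If $S$ is empty, then $|\hat w-w_0|<u$ always, so assume it is not.

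Write $m(A)=\mathbb E\min_Aq_h$. We always have $\min_Sq_h\ge\min_Bq_h$, and $|w(h)-w_0|\le u/2$ with probability at least $3/4$. Strong convexity gives
$$
m(S)-m(B)\ge c\sqrt n\,u^2. \tag{12}
$$

*Step 2: conditional comparison.* Let $e=w_0/|w_0|$, decompose $w=ae+w^\perp$, and condition on $z=Ge$. Define
$$
\Phi_S=\min_{w\in S}\max_{|\lambda|=1}\langle\lambda,Gw\rangle,\qquad
\Phi_B=\max_{|\lambda|=1}\min_{w\in B}\langle\lambda,Gw\rangle .
$$
With independent standard Gaussians $\gamma\in\mathbb R$ and $z'\in\mathbb R^n$, consider
$$
U_{w,\lambda}=\langle\lambda,Gw^\perp\rangle+\gamma|w^\perp|,\qquad
U'_{w,\lambda}=|w^\perp|\langle\lambda,z'\rangle+\langle h,w^\perp\rangle .
$$
Their covariances differ by
$$
\big(|w_1^\perp||w_2^\perp|-\langle w_1^\perp,w_2^\perp\rangle\big)\big(1-\langle\lambda_1,\lambda_2\rangle\big)\ge0,
$$
which vanishes if $w_1=w_2$ or $\lambda_1=\lambda_2$.

Apply Gordon's inequality with shift $a\langle\lambda,z\rangle$ and outer index $w$. Apply it again to the negatives with outer index $\lambda$, and use $\max\min\le\min\max$. Since $|w^\perp|\le u$, we obtain
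$$
\mathbb E[\Phi_S\mid z]\ge Q(S)-u,\qquad\mathbb E[\Phi_B\mid z]\le Q(B)+u, \tag{13}
$$
where
$$
Q(A)=\mathbb E\Big[\min_{w\in A}\big(\,\big|az+|w^\perp|z'\big|+\langle h,w^\perp\rangle\big)\ \Big|\ z\Big].
$$

*Step 3: cancelling the common fluctuation.* Let $J=[z,z']$ and $\Xi=\|J^\top J-nI_2\|_{\rm op}/\sqrt n$. The function $x\mapsto|Jx|-\sqrt n|x|$ is $5\Xi$-Lipschitz on $\mathbb R^2$. Indeed, if $\Xi\le\sqrt n/2$, its gradient
$$
\frac{(J^\top J-nI_2)x}{|Jx|}+\Big(\frac n{|Jx|}-\frac{\sqrt n}{|x|}\Big)x
$$
has norm at most $2\sqrt2\,\Xi$. Otherwise $\|J\|_{\rm op}+\sqrt n\le5\Xi$.

Apply this to $(a,|w^\perp|)$ and $(|w_0|,0)$, which are at distance at most $u$. Also note that
$$
\langle h,w^\perp\rangle=\langle h,w\rangle-|w_0|\langle h,e\rangle-(a-|w_0|)\langle h,e\rangle .
$$
The middle term has mean zero, and the last is at most $u|\langle h,e\rangle|$ in absolute value. Hence, for $A\in\{S,B\}$,
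$$
\big|Q(A)-m(A)-(|z|-\sqrt n)|w_0|\big|\le u\big(1+5\,\mathbb E[\Xi\mid z]\big)\le Cu\Big(1+\frac{\big||z|^2-n\big|}{\sqrt n}\Big). \tag{14}
$$

Given $z$, both $\Phi_S$ and $\Phi_B$ are $u$-Lipschitz in the rest of $G$. Take $t=c'\sqrt n\,u\le\sqrt n$. With probability at least $1-4e^{-t^2/8}$, we have $\big||z|^2-n\big|\le t\sqrt n$, $\Phi_S\ge\mathbb E[\Phi_S\mid z]-tu$ and $\Phi_B\le\mathbb E[\Phi_B\mid z]+tu$. Then (12)–(14) give
$$
\Phi_S-\Phi_B\ge c\sqrt n\,u^2-Cu(1+t)>0,
$$
provided that $c'$ is small and $K$ is large.

*Step 4: conclusion.* On $\mathcal N$, the compact convex set $GB$ avoids the origin, so $\Phi_B=\min_B|Gw|$. If also $|\hat w-w_0|>u$, convexity places a minimizer over $B$ on $S$, and then $\Phi_S=\Phi_B$. Therefore
$$
\mathbb P\big(\mathcal N\cap\{|\hat w-w_0|>u\}\big)\le4e^{-cnu^2}\qquad(u\ge K\delta).
$$
Integrate this bound, and define $\bar\theta$ by $w_0=(1,\theta^\star-\bar\theta)$. ∎

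### D.2 Proof of Theorem 5(ii)

Define $\rho$ by $\mathbb P\{\xi>\rho\}=1/n$, so that $\rho\le\sqrt{2\log n}$. Write $\theta=(a,v)$ and let
$$
T=[-1,1]\times\{v\in\mathbb R^{4^n}:\|v\|_1\le\rho,\ |v|\le n^{-1/2}\}.
$$
Let $x_i$ be the first coordinate of $X_i$, and let $Z$ be the matrix of the remaining coordinates. The estimator $(n^{-1}\sum_ix_iY_i,\,0)$ has risk $|v|^2+(1+|v|^2)/n\le3/n$.

For large $n$, a Chernoff bound and a union bound show that, with probability at least $1/2$, every sign vector occurs at least $n\rho^2$ times as a column of $Z$. Spreading weight $\rho$ evenly over the copies of one column gives an admissible $v$. On this event, $Zv$ therefore ranges over exactly $[-\rho,\rho]^n$. At $\theta^\star=0$, the first coordinate $\hat a$ of every LSE then minimizes
$$
\sum_i(|\zeta_i-a|-\rho)_+^2,\qquad\zeta_i=x_i\xi_i .
$$
The $\zeta_i$ are i.i.d. standard Gaussians, independent of $Z$.

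Consider the event that one $\zeta_i$ lies in $[\rho+3/\rho,\rho+4/\rho]$, another lies in $[-\rho-1/\rho,-\rho]$, and all the others lie in $[-\rho+2/\rho,\rho]$. Since $n\,\mathbb P\{\xi>\rho+s/\rho\}\to e^{-s}$ for each fixed $s$, its probability tends to
$$
(e^{-3}-e^{-4})(1-e^{-1})\,e^{-1-e^2}>0 .
$$

On this event, the midpoint of the two extreme values lies in $[1/\rho,2/\rho]$. It uniquely minimizes the sum of their two loss terms, that sum is positive, and all other terms vanish there. So $\mathcal N$ holds and $\hat a\ge1/\rho$.

The mirror event has the same probability and gives $\mathcal N$ and $\hat a\le-1/\rho$. For any fixed $\bar\theta$, on at least one of the two events we have $|\hat\theta-\bar\theta|\ge1/\rho$. The expectation in (ii) is thus at least $c/\rho^2\ge c'/\log n$. ∎
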